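# DIFFERENTIABILITY OF CONE-MONOTONE FUNCTIONS AND OF THE ORIENTED DISTANCE FUNCTION: A CHARACTERIZATION OF THE ORDERING CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a closed convex cone in a real Banach space $Y$. We prove that every continuous $K$-monotone real function on $Y$ has a point of Fréchet differentiability if and only if $K$ has nonempty interior and its dual cone has the Radon–Nikodým property. The same two conditions characterize the cones for which the oriented distance function of every nontrivial free disposal set is Fréchet differentiable on a dense subset of the boundary. Whenever $K$ has empty interior, we construct a bounded, Hölder continuous, $K$-monotone function that is nowhere Gâteaux differentiable. For sufficiency, we extend Preiss's theorem to Lipschitz functions on arbitrary Banach spaces whose Clarke subgradients lie in a weak\* compact convex set with the Radon–Nikodým property. Under the two conditions, exact multiplier rules follow on a dense part of the weak Pareto frontier.

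## 1. Introduction

A vector optimization problem is usually analysed through a real function that respects the ordering cone. Weighted sums serve for convex problems. Without convexity one uses the Gerstewitz function [10, 12], the oriented distance function [11, 18], or the optimal value of a problem in which some criteria have become constraints. The derivatives of these functions are multipliers and trade-off rates. Their common property is monotonicity, so it matters how much differentiability monotonicity alone provides.

Tang and Gao [17] studied the oriented distance function $\Delta_A$ of a nonconvex set $A$ that is free disposal with respect to a convex cone $K$. They showed that $\Delta_A$ is monotone. When $K$ is solid, that is, has nonempty interior, they also showed that $A$ is epi-Lipschitz and that the Clarke subgradients of $\Delta_A$ at boundary points are nonzero. Their examples on the role of the interior use cones contained in a line of $\mathbb R^2$. These say nothing about large nonsolid cones, such as the positive cones of $c_0$ and $L^p$, $p<\infty$.

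The theory of general monotone functions has the same dividing line. Chabrillac and Crouzeix [5] treated $\mathbb R^n$. For a solid cone in a separable space, Borwein, Burke and Lewis [1] proved Gâteaux differentiability almost everywhere, and the exceptional set was refined in [3, 9]. For a solid cone in an Asplund space, Lindenstrauss, Preiss and Tišer [13, Chapter 12] obtained points of Fréchet differentiability, extending Preiss's theorem on Lipschitz functions [15]. Borwein and Goebel [2] gave examples of irregular monotone functions for various nonsolid cones. To our knowledge, the cones for which such differentiability theorems hold have not been determined.

We prove that, for every Banach space $Y$ and every closed convex cone $K\subseteq Y$,

> every continuous $K$-monotone function on $Y$ is Fréchet differentiable somewhere if and only if $K$ is solid and its dual cone has the Radon–Nikodým property.

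The proof has two parts. First, we show that the monotone differentiation theorem fails at every point for every nonsolid closed convex cone. The counterexample is built from the oriented distance function of one nonconvex free disposal set. Second, we replace the Asplund assumption in Preiss's theorem by an assumption on the subgradients of the function. This yields, for example, a natural order on $\ell_1$ for which all monotone functions have points of Fréchet differentiability, although the norm has none.

Sect. 2 contains notation and auxiliary results. Sect. 3 treats nonsolid cones. Sect. 4 gives the extension of Preiss's theorem and a formula for the Clarke subdifferential of $\Delta_A$. The characterization (Theorem 5.1) and its consequences for vector optimization are in Sect. 5, and Sect. 6 concludes.

## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space and $K\subseteq Y$ is a closed convex cone. The closed unit balls of $Y$ and $Y^*$ are $\mathbb B$ and $\mathbb B^*$, and $B(y,r):=y+r\mathbb B$. We put
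$$K^+:=\{y^*\in Y^*: y^*\ge0\text{ on }K\},\qquad K^-:=-K^+.$$
For bounded $Q\subseteq Y^*$, let $\sigma_Q(y):=\sup_{y^*\in Q}y^*(y)$. The symbol $\partial$ denotes the Clarke subdifferential, and $\varphi'(y)$ is the Fréchet derivative.

A function $\varphi$ is *$K$-nonincreasing* if $\varphi(y+k)\le\varphi(y)$ for all $y\in Y$ and $k\in K$. It is *$K$-monotone* if $\varphi$ or $-\varphi$ has this property. If $\varphi$ is $K$-nonincreasing and Lipschitz of rank $l$, then
$$\varphi(y)-\varphi(y')\le l\,d_K(y-y')=\sigma_{K^-\cap\, l\mathbb B^*}(y-y'),\tag{1}$$
where $d_K$ is the distance to $K$.

A set $A$ is *nontrivial* if $\emptyset\ne A\ne Y$, and *free disposal* if $A+K=A$. Its *oriented distance function* is $\Delta_A:=d_A-d_{Y\setminus A}$.

**Lemma 2.1.** [17, 18] *Let $A$ be nontrivial. Then $\Delta_A$ is Lipschitz of rank $1$. It is negative on $\operatorname{int}A$, zero on $\operatorname{bd}A$ and positive elsewhere. Enlarging $A$ does not increase $\Delta_A$. If $A$ is free disposal, then $\Delta_A$ is $K$-nonincreasing.*

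**Definition 2.2.** A weak\* closed convex set $Q\subseteq Y^*$ has the *Radon–Nikodým property* (RNP) if, for every separable subspace $W\subseteq Y$, the set $Q|_W$ of restrictions is norm separable in $W^*$.

For weak\* compact convex sets this is one of the standard equivalent forms of the RNP [4, 14]. The cone $K^-$ has it exactly when $K^-\cap\mathbb B^*$ does. It holds if $Y$ is Asplund, and also if $K^-$ is norm separable. The next lemma is classical [14], and we recall its proof.

**Lemma 2.3.** *If a weak\* compact convex set $Q$ fails the RNP, then it contains a nonempty weak\* compact set $H$ such that $\sigma_H$ is nowhere Fréchet differentiable.*

**Proof.** For some separable $W$ and some $\varepsilon>0$, the set $Q|_W$ contains an uncountable $\varepsilon$-separated subset. Since $Q|_W$ is weak\* compact and metrizable, deleting countably many points leaves a subset with no weak\* isolated points. Let $H_0$ be its weak\* closure. Every nonempty relatively weak\* open subset of $H_0$ has diameter at least $\varepsilon$.

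By Zorn's lemma there is a minimal weak\* compact $H\subseteq Q$ with $H|_W=H_0$. If $V\subseteq H$ is nonempty and relatively open, then $V|_W$ contains the nonempty relatively open set $H_0\setminus(H\setminus V)|_W$. Thus all weak\* slices of $H$ have diameter at least $\varepsilon$, and Šmulyan's criterion [7] gives the conclusion. $\square$

We use two known reductions.

**Lemma 2.4.** (i) [13, Sect. 3.6] *Let $\varphi:Y\to\mathbb R$ be continuous. Every separable subspace of $Y$ lies in a closed separable subspace $W$ such that $\varphi$ is Fréchet differentiable at each $x\in W$ at which $\varphi|_W$ is.*

(ii) [6, 16] *A bounded operator $J:W\to E$ between Banach spaces whose adjoint has separable range factors through a Banach space with separable dual.*

For (ii), apply the interpolation of [6, Lemma 1] to the image of the unit ball of $W$. The inclusion $j$ of the resulting space into $E$ has an adjoint with norm dense range. That range is separable because $\|j^*e^*\|\le2^{n+1}\|J^*e^*\|+2^{1-n}\|e^*\|$ for all $n$.

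Suppose now that $B(k,\rho)\subseteq K$ with $\rho>0$, and that $A$ is nontrivial and free disposal. The Gerstewitz function
$$\xi_A(y):=\inf\{s\in\mathbb R:y+sk\in A\}$$
is finite, $K$-nonincreasing and Lipschitz of rank $1/\rho$. It has the same sign as $\Delta_A$ and satisfies $\xi_A(y+sk)=\xi_A(y)-s$; see [10, 12].

**Lemma 2.5.** *In this setting, let $y\in\operatorname{bd}A$. Then $\Delta_A$ is Fréchet differentiable at $y$ if and only if $\xi_A$ is. In that case $\Delta_A'(y)=\xi_A'(y)/\|\xi_A'(y)\|$.*

**Proof.** Suppose $\xi_A'(y)$ exists. It is nonzero because $\xi_A'(y)k=-1$. Let $n$ be its normalization, and fix $\varepsilon\in(0,1)$. For small $h\ne0$, inside $B(y,3\|h\|)$ the set $A$ lies between the half-spaces $\{z:n(z-y)\le\mp\varepsilon\|h\|\}$. Their oriented distances at $y+h$ are $n(h)\pm\varepsilon\|h\|$. All three oriented distances have absolute value below $2\|h\|$, so they depend only on the parts of the sets in that ball. Hence $|\Delta_A(y+h)-n(h)|\le\varepsilon\|h\|$.

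Conversely, let $n=\Delta_A'(y)$. From $\Delta_A(y+tk)\le-\rho t$ for $t>0$ we get $n(k)<0$. Moreover, $\Delta_A(y+h+\xi_A(y+h)k)=0$ and $|\xi_A(y+h)|\le\|h\|/\rho$. Therefore $n(h)+\xi_A(y+h)n(k)=o(\|h\|)$, so $\xi_A'(y)$ exists. $\square$

## 3. Oriented distance and monotone functions in the nonsolid case

We first extract a well-ordered weak\* null net from the dual cone. The argument adapts the familiar proof that a nonisolated point of a compact space is the limit of a well-ordered net of other points.

**Lemma 3.1.** *Suppose that $\operatorname{int}K=\emptyset$ and $K^+\cap K^-=\{0\}$. Then there are a regular infinite cardinal $\kappa$, unit functionals $(y_\alpha^*)_{\alpha<\kappa}$ in $K^+$ and vectors $(v_\alpha)_{\alpha<\kappa}$ in $\mathbb B$ such that $y^*_\alpha\to0$ weak\* and*
$$y_\alpha^*(v_\alpha)>\tfrac9{10},\qquad |y_\beta^*(v_\alpha)|<\tfrac1{10}\quad(\alpha<\beta<\kappa).\tag{2}$$

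**Proof.** We claim that for every finite $S\subseteq Y$ and $\varepsilon>0$, some unit $y^*\in K^+$ satisfies $|y^*|\le2\varepsilon$ on $S$. Since $K-K$ is dense, each point of $S$ is within $\varepsilon$ of a difference of two elements of $K$. Let $k$ be the sum of all the elements used. There is $z\notin K$ with $\|z-k\|<\varepsilon$, and separation gives a unit $y^*\in K^+$ with $y^*(z)<0$. Then $y^*(k)<\varepsilon$, and the claim follows.

Now take a set $S\subseteq Y$ of least cardinality on which no nonzero element of $K^+$ vanishes.

*Case 1: $S$ is finite.* The claim gives a sequence of unit functionals in $K^+$ tending to zero on $S$.

*Case 2: $S$ is infinite.* Write $S=\{s_\beta:\beta<|S|\}$. By minimality, for each $\alpha<|S|$ there is a unit $y_\alpha^*\in K^+$ vanishing on $\{s_\beta:\beta<\alpha\}$.

In both cases every weak\* cluster point of the net belongs to $K^+$ and vanishes on $S$, so it is zero. By compactness the net converges to zero. Passing to a cofinal subnet, we may assume that it is indexed by a regular cardinal $\kappa$.

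Choose $v_\alpha\in\mathbb B$ with $y_\alpha^*(v_\alpha)>9/10$. By regularity, for any family of fewer than $\kappa$ vectors, all sufficiently late functionals are smaller than $1/10$ in absolute value on the whole family. Transfinite recursion therefore gives a cofinal subnet satisfying (2). $\square$

The oriented distance function detects whether the cone is solid.

**Theorem 3.2.** *The following statements are equivalent:*

(a) $\operatorname{int}K=\emptyset$.

(b) *There is a nontrivial free disposal set $A$ such that every closed ball of radius $1$ contains a point where $\Delta_A\le-1/4$ and a point where $\Delta_A\ge1/4$.*

(c) *There is a nontrivial free disposal set $A$ for which $\Delta_A$ is bounded.*

**Proof.** (a) $\Rightarrow$ (b). If $K^+\cap K^-$ contains a unit functional $y^*$, take $A:=\{y:y^*(y)\in\mathbb Z+[0,\frac12]\}$. Otherwise use Lemma 3.1 and put
$$A:=\{y:\ \exists\,\alpha<\kappa\text{ with }y_\alpha^*(y)>\tfrac12\text{ and }y_\beta^*(y)>-\tfrac12\text{ for all }\beta>\alpha\}.$$
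This set is free disposal because the functionals belong to $K^+$.

Given $y\in Y$, choose $\alpha$ with $|y_\beta^*(y)|<1/10$ for all $\beta\ge\alpha$. Let $\|h\|\le1/4$ and $z_\pm:=y\pm v_\alpha+h$. By (2),
$$y_\alpha^*(z_+)>\tfrac12,\qquad y_\alpha^*(z_-)<-\tfrac12,\qquad |y_\beta^*(z_\pm)|<\tfrac12\quad(\beta>\alpha).$$
Thus $z_+\in A$. For $z_-$, the second inequality rules out every witness $\le\alpha$, and the third rules out every witness $>\alpha$. So $z_-\notin A$. Hence $\Delta_A(y+v_\alpha)\le-1/4$ and $\Delta_A(y-v_\alpha)\ge1/4$.

(b) $\Rightarrow$ (c). Every closed unit ball meets both $A$ and its complement, so $|\Delta_A|\le1$.

(c) $\Rightarrow$ (a). If $K$ is solid, then $A$ contains a translate of $K$, hence arbitrarily large balls. $\square$

A series of Weierstrass type now gives the counterexample. We write $\operatorname{osc}(\varphi,B):=\sup_B\varphi-\inf_B\varphi$.

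**Theorem 3.3.** *Let $\operatorname{int}K=\emptyset$ and $0<\theta<1$. There are a bounded $K$-nonincreasing function $\varphi:Y\to\mathbb R$ and constants $c_1,c_2>0$ such that*
$$c_1r^\theta\le\operatorname{osc}(\varphi,B(y,r))\le c_2r^\theta\qquad(y\in Y,\ 0<r\le1).\tag{3}$$
*For each $y\in Y$, all directions $v$ outside a meager set satisfy*
$$\limsup_{t\downarrow0}|\varphi(y+tv)-\varphi(y)|/t=+\infty.$$
*In particular, $\varphi$ is Hölder continuous and nowhere Gâteaux differentiable.*

**Proof.** Take $A$ from Theorem 3.2(b), and choose $b$ with $\min\{b^\theta,b^{1-\theta}\}\ge17$. The function
$$\varphi(y):=\sum_{i=0}^\infty b^{-\theta i}\Delta_A(b^iy)$$
is bounded and $K$-nonincreasing. On a ball of radius $b^{-j}$, $j\ge0$, the $i$th term has oscillation at most $2b^{-\theta i}\min\{1,b^{i-j}\}$. The $j$th term has oscillation at least $b^{-\theta j}/2$. The other terms together contribute at most
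$$2b^{-\theta j}\Big(\frac1{b^{1-\theta}-1}+\frac1{b^\theta-1}\Big)\le\frac{b^{-\theta j}}4.$$
This proves (3) for $r=b^{-j}$, and hence for all $r\le1$ after a change of constants.

Fix $y$. The sets
$$V_n:=\{v:|\varphi(y+tv)-\varphi(y)|\le nt\text{ for }0<t\le1/n\}$$
are closed. If $V_n\supseteq B(v,r)$ with $r>0$, then $\operatorname{osc}(\varphi,B(y+tv,tr))\le2nt$ for all small $t$, contrary to (3). So $\bigcup_nV_n$ is meager. $\square$

**Corollary 3.4.** *Let $Y$ be separable. Every continuous $K$-monotone function on $Y$ has a point of Gâteaux differentiability if and only if $\operatorname{int}K\ne\emptyset$.*

**Proof.** For solid cones in separable spaces, monotone functions are Gâteaux differentiable almost everywhere [1]. The converse is Theorem 3.3. $\square$

**Remark 1.** Strict monotonicity does not help. If some $y^*\in Y^*$ is positive on $K\setminus\{0\}$, then $\varphi-\arctan\circ\, y^*$ decreases strictly along $K\setminus\{0\}$ and is still nowhere Gâteaux differentiable.

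## 4. Fréchet derivatives and the Clarke subdifferential

We follow the method of Preiss [15], developed further in [8, 13]. One almost maximizes a directional derivative under constraints on difference quotients, and then shows that nondifferentiability would produce a better competitor. Here the base points converge in the given space, while the directions converge only in an auxiliary space with a smooth norm.

The competitor comes from the following variant of Preiss's one-dimensional mean value estimate.

**Lemma 4.1.** *There is an absolute constant $N$ with the following property. Let $0<a\le1$, $s>0$ and $t_0\ge(8/a)^2s$. Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz of rank $7$, with*
$$|\psi(0)|\ge as,\qquad|\psi(t)|\le a|t|/100\quad(s\le|t|\le2t_0).$$
*Then there is a set of positive measure of points $\tau$ with $|\tau|\le(8/a)^2s$ such that*
$$\psi'(\tau)\ge a/6,\qquad|\psi(\tau+t)-\psi(\tau)|\le N\sqrt{\psi'(\tau)}\,|t|\quad(|t|\le t_0).\tag{4}$$

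**Proof.** Put $\beta:=a/100$ and $\mu(R):=\frac1{2R}\int_{-R}^R|\psi'|$. Then $\mu(s)\ge99\beta$, and $\mu(R)\le7$ for all $R$. Let $R=3^is$ be the first radius of this form with $\mu(3R)\le2\mu(R)$, and write $\mu:=\mu(R)$. Since $\mu\ge2^i\mu(s)$, we have $\mu\ge99\beta$ and $2^i\le8/a$. Hence $R\le(8/a)^2s\le t_0$.

On $I:=[-R,R]$ we have $|\int_I\psi'|\le2\beta R$, so
$$\int_I(\psi')^+\ge R(\mu-\beta)\ge0.98\,R\mu.$$
Let $H$ be the uncentered maximal function of $\psi'\mathbf 1_{[-3R,3R]}$. The Hardy–Littlewood inequality in $L^2$ gives
$$\int H^2\le c\int_{-3R}^{3R}|\psi'|^2\le84cR\mu$$
with an absolute constant $c$. Take $N\ge27$ with $N^2\ge168c$. Then
$$\int_I\big((\psi')^+-H^2/N^2-\mu/5\big)\ge(0.98-0.5-0.4)R\mu>0.$$
Thus $g:=\psi'(\tau)>\mu/5+H(\tau)^2/N^2$ on a subset of $I$ of positive measure. Fix such a $\tau$. Then $g\ge a/6$.

For $|t|\le2R$, the increment in (4) is at most $H(\tau)|t|\le N\sqrt g\,|t|$. For $2R<|t|\le t_0$, we have $|\psi(\tau+t)|\le\frac32\beta|t|$ and $|\psi(\tau)|\le\beta R+2\mu R$. Since $g\le7$, the increment is then at most
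$$(2\beta+\mu)|t|\le10g|t|\le27\sqrt g\,|t|.\qquad\square$$

**Theorem 4.2.** *Let $Q\subseteq Y^*$ be a nonempty weak\* compact convex set with the RNP, and let $\varphi:Y\to\mathbb R$ satisfy*
$$\varphi(y)-\varphi(y')\le\sigma_Q(y-y')\qquad(y,y'\in Y).\tag{5}$$
*Let $U$ be an open set containing a segment $[y,y+v]$, and let $\eta>0$. Then $\varphi$ is Fréchet differentiable at some $\bar x\in U$ with*
$$\varphi'(\bar x)v>\varphi(y+v)-\varphi(y)-\eta.$$

By Lebourg's mean value theorem, (5) says that $\varphi$ is Lipschitz and all its Clarke subgradients lie in $Q$.

**Proof.** At some $x_0\in[y,y+v]$, the two-sided derivative $m_0$ of $\varphi$ in the direction $v$ exists and is at least $\varphi(y+v)-\varphi(y)$. It suffices to find, for each $\eta\in(0,1)$, a point $\bar x\in U$ with $\varphi'(\bar x)v\ge m_0-\eta$.

*Step 1: an auxiliary space.* By Lemma 2.4(i), we may work in a closed separable subspace $W$ containing $x_0$ and $v$. Define $J:W\to C(Q)$ by $(Jx)(y^*):=y^*(x)$. Its adjoint maps the unit ball into $\operatorname{conv}(Q|_W\cup-Q|_W)$, which is weak\* compact and norm separable. Also $|\varphi(x)-\varphi(x')|\le\|J(x-x')\|$.

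Lemma 2.4(ii) therefore gives a Banach space $Z$ with separable dual, an operator $T:W\to Z$ with dense range, and a Lipschitz function $F:Z\to\mathbb R$ such that $\varphi=F\circ T$ on $W$. Equip $Z$ with an equivalent norm $|\cdot|$ whose square is continuously Fréchet differentiable [7]. After rescaling the two norms and the direction $v$, we may assume that $F$ has rank $1$, that $|Tx|\le\|x\|$, and that $e_0:=Tv$ satisfies $|e_0|\le1$.

For $x\in W$, $z\in Z$ and $t\ne0$, put
$$q(x,z,t):=\frac{F(Tx+tz)-F(Tx)}t.$$
Then
$$|q(x,z,t)-q(x',z',t)|\le|z-z'|+2\|x-x'\|/|t|.\tag{6}$$
Let $M$ be the set of pairs $(x,z)\in W\times Z$ for which $D(x,z):=\lim_{t\to0}q(x,z,t)$ exists.

*Step 2: the construction.* Set
$$\lambda_j:=3\cdot2^{-j}/\eta^2,\qquad\Lambda:=8\lambda_0,\qquad\omega_j:=4^{-j}.$$
For $j\ge1$, choose $\varepsilon_j>0$ such that
$$\varepsilon_j+(1+\Lambda)\sqrt{\varepsilon_j/\lambda_j}\le\omega_j/4,\qquad2(N+5)\sqrt{\varepsilon_j}\le\omega_j/3.\tag{7}$$
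Starting from $p_0=(x_0,e_0)$, we construct pairs $p_j=(x_j,e_j)\in M$ and sets $G_j\ni x_j$ with $\operatorname{cl}G_{j+1}\subseteq G_j$. We write
$$m_j:=D(p_j),\qquad\Theta_j(z):=\sum_{i=0}^j\lambda_i|z-e_i|^2,\qquad w_j(x,z):=D(x,z)-\Theta_j(z).$$
The set $G_0$ is an open ball of $W$ centered at $x_0$ and contained in $U$. For $j\ge1$, the set $G_j$ will have the form
$$G_j=\Big\{x\in W:\ \|x-x_j\|<r_j,\ \ \sup_{0<|t|\le\tau_j}|q(x,e_j,t)-m_j|<\omega_j\Big\}.$$

Suppose stage $j$ is complete. Since $D(x,z)\le|z|$, the function $w_j$ is bounded above. Choose $p_{j+1}\in M$ with $x_{j+1}\in G_j$ such that
$$w_j(p_{j+1})\ge w_j(p_j),\qquad w_j(p_{j+1})\ge\sup\{w_j(x,z):(x,z)\in M,\ x\in G_j\}-\varepsilon_{j+1}.\tag{8}$$
As $w_{j+1}(p_{j+1})=w_j(p_{j+1})$, the numbers $w_j(p_j)$ are nondecreasing and start at $m_0$. It follows that
$$\lambda_0|e_{j+1}-e_0|^2\le m_{j+1}-m_0\le|e_{j+1}-e_0|+2,$$
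which forces $|e_{j+1}-e_0|\le\eta$. Consequently all $\Theta_j$ have derivatives of norm at most $\Lambda$ on $\{z:|z-e_0|\le1\}$.

If $j\ge1$, then $x_{j+1}\in G_{j-1}$, and (8) at stages $j$ and $j-1$ gives
$$\lambda_j|e_{j+1}-e_j|^2\le w_{j-1}(p_{j+1})-w_{j-1}(p_j)\le\varepsilon_j.$$
Hence $|m_{j+1}-m_j|\le\varepsilon_j+\Lambda|e_{j+1}-e_j|$. By (7),
$$|e_{j+1}-e_j|+|m_{j+1}-m_j|\le\omega_j/4.\tag{9}$$

Choose $\tau_{j+1}>0$ so small that $x_{j+1}$ satisfies the second condition defining $G_{j+1}$. We check that $\operatorname{cl}G_{j+1}\subseteq G_j$ if $r_{j+1}\le2^{-j}$ is small enough. The inclusion of the balls is clear, which settles $j=0$. Let $j\ge1$ and $x\in\operatorname{cl}G_{j+1}$. For $0<|t|\le\tau_{j+1}$, (6) and (9) give
$$|q(x,e_j,t)-m_j|\le\omega_{j+1}+\omega_j/4=\omega_j/2.$$
For $\tau_{j+1}<|t|\le\tau_j$, the quotients at $x$ and $x_{j+1}$ differ by at most $2r_{j+1}/\tau_{j+1}$. Since $x_{j+1}\in G_j$, a small $r_{j+1}$ preserves the strict inequality. This completes the construction.

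*Step 3: the limit.* We have $x_j\to\bar x$ in $W$, $e_j\to e$ in $Z$ and $m_j\to m$. Moreover, $\bar x\in\bigcap_jG_j$ and
$$|e-e_j|+|m-m_j|\le\omega_j/3\qquad(j\ge1).\tag{10}$$
Thus $|q(\bar x,e,t)-m|\le2\omega_j$ for $0<|t|\le\tau_j$, so $D(\bar x,e)=m$.

The function $\Theta:=\lim_j\Theta_j$ is Fréchet differentiable, and $L:=\Theta'(e)$ has norm at most $\Lambda$. The numbers $w_j(p_j)$ increase to $m-\Theta(e)$, so $m\ge m_0$. Since $\Theta\ge\Theta_j$, (8) gives, for every $j\ge0$,
$$D(x,z)-\Theta(z)\le m-\Theta(e)+\varepsilon_{j+1}\qquad((x,z)\in M,\ x\in G_j).\tag{11}$$

We shall prove that $L\circ T$ is the Fréchet derivative of $\varphi|_W$ at $\bar x$. This will finish the proof, because (6) then yields
$$\varphi'(\bar x)v\ge m-|e-e_0|\ge m_0-\eta.$$

*Step 4: a competitor.* Suppose the contrary. Then there are $\zeta\in(0,1)$ and nonzero $h\in W$ of arbitrarily small norm such that
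$$|\varphi(\bar x+h)-\varphi(\bar x)-LTh|\ge\zeta\|h\|.\tag{12}$$
Fix $0<\delta\le\zeta/(1+\Lambda)^2$ so small that, with $a:=\zeta\delta$ and $\beta:=a/100$,
$$|\Theta(e+z)-\Theta(e)-Lz|\le\beta\qquad(|z|\le2\delta).\tag{13}$$
Note that $(1+\Lambda)\delta\le\sqrt a\le1$. Next choose $u\in W$ with $(1+\Lambda)|Tu-e|\le\beta/2$. Then choose $t_0>0$ with
$$|q(\bar x,Tu,t)-m|\le\beta\qquad(0<|t|\le2t_0).$$
All these choices precede the choice of $h$.

Take $h$ satisfying (12), so small that $s:=\|h\|/\delta$ satisfies $(8/a)^2s\le t_0$. Define
$$\chi(t):=(1-|t|/s)^+,\qquad\gamma(t):=\bar x+tu+\chi(t)h,$$
$$\psi(t):=\varphi(\gamma(t))-\varphi(\bar x)-mt-\chi(t)LTh.$$
We have $|T\gamma'|\le4$, $|m|\le2$ and $|\chi'LTh|\le\Lambda\delta\le1$. So $\psi$ is Lipschitz of rank $7$. Also $|\psi(0)|\ge as$, and $|\psi(t)|\le\beta|t|$ for $s\le|t|\le2t_0$.

Choose $\tau\notin\{0,\pm s\}$ as in Lemma 4.1, and put
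$$x':=\gamma(\tau),\qquad e':=T\gamma'(\tau),\qquad g:=\psi'(\tau)\ge a/6.$$
Since $\gamma$ is affine near $\tau$, we have $(x',e')\in M$ and $g=D(x',e')-m-L(e'-Tu)$. As $|e'-e|\le2\delta$, (13) shows that the gain
$$\Gamma:=D(x',e')-\Theta(e')-\big(m-\Theta(e)\big)$$
satisfies
$$\Gamma\ge g-\tfrac32\beta\ge g/2\ge a/12.\tag{14}$$
Furthermore, $\gamma(\tau+t)-x'-tu=(\chi(\tau+t)-\chi(\tau))h$ has norm at most $\delta|t|$. Hence (4) gives, for $0<|t|\le t_0$,
$$|q(x',e,t)-m|\le N\sqrt g+(1+\Lambda)\delta+\beta\le(N+5)\sqrt g\le2(N+5)\sqrt\Gamma.\tag{15}$$

*Step 5: the contradiction.* Let $j\ge0$ be the least index with $\varepsilon_{j+1}<\Gamma$. By (14), $j$ belongs to a finite set that does not depend on $h$. On the other hand,
$$\|x'-\bar x\|\le(8/a)^2s\|u\|+\|h\|\longrightarrow0\qquad\text{as }\|h\|\to0.$$
We claim that $x'\in G_j$ when $h$ is small enough. The ball condition holds because $\bar x\in G_j$, which settles $j=0$. If $j\ge1$, then $\Gamma\le\varepsilon_j$. So (6), (7), (10) and (15) give
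$$|q(x',e_j,t)-m_j|\le2\omega_j/3\qquad(0<|t|\le t_0).$$
For $t_0<|t|\le\tau_j$, the quotients at $x'$ and $\bar x$ differ by at most $2\|x'-\bar x\|/t_0$, and $\bar x$ satisfies the strict inequality defining $G_j$. This proves the claim.

Now (11) gives $\Gamma\le\varepsilon_{j+1}$, contrary to the choice of $j$. $\square$

For Lipschitz monotone functions, the interior of the cone plays no role.

**Corollary 4.3.** *Every Lipschitz $K$-nonincreasing function on $Y$ has a point of Fréchet differentiability if and only if $K^-$ has the RNP. In that case, for every such function $\varphi$, the set $\mathcal D_\varphi$ of these points is dense and*
$$\partial\varphi(y)=\bigcap_{r>0}\overline{\operatorname{conv}}^{\,w^*}\{\varphi'(z):z\in\mathcal D_\varphi\cap B(y,r)\}\qquad(y\in Y).\tag{16}$$
*In particular, (16) then holds for $\varphi=\Delta_A$ whenever $A$ is nontrivial and free disposal.*

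**Proof.** Necessity follows from Lemma 2.3 with $Q=K^-\cap\mathbb B^*$, since $\sigma_H$ is then $K$-nonincreasing. Density follows from (1) and Theorem 4.2.

Applying that theorem to short segments near $y$ shows that the Clarke derivative satisfies
$$\varphi^\circ(y;v)\le\inf_{r>0}\sup\{\varphi'(z)v:z\in\mathcal D_\varphi\cap B(y,r)\}.$$
The reverse inequality follows from the definition of $\varphi^\circ$. Thus the two weak\* compact convex sets in (16) have the same support function. $\square$

**Remark 2.** For Asplund $Y$, Theorem 4.2 and formula (16) are due to Preiss [15]. For cones whose dual has the RNP, (16) complements the inclusions for $\partial\Delta_A$ in [17, Theorem 4.5] by an equality, which also holds in the nonsolid case.

## 5. The characterization and optimality conditions

We can now prove the main result.

**Theorem 5.1.** *For a closed convex cone $K$ in a Banach space $Y$, the following statements are equivalent:*

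(a) *$\operatorname{int}K\ne\emptyset$ and $K^-$ has the RNP.*

(b) *Every $K$-monotone function $\varphi:Y\to\mathbb R$, continuous or not, is Fréchet differentiable on a dense set.*

(c) *Every bounded, uniformly continuous, $K$-monotone function on $Y$ is Fréchet differentiable at some point.*

(d) *For every nontrivial free disposal set $A$, the function $\Delta_A$ is Fréchet differentiable on a dense subset of $\operatorname{bd}A$.*

(e) *For every nontrivial free disposal set $A$, the function $\Delta_A$ is Fréchet differentiable at some point of $\operatorname{bd}A$.*

**Proof.** The implications (b) $\Rightarrow$ (c) and (d) $\Rightarrow$ (e) are immediate.

(a) $\Rightarrow$ (b). Let $\varphi$ be $K$-nonincreasing and $B(k,\rho)\subseteq K$ with $\rho>0$. We use the standard change of variables that turns a monotone graph into a Lipschitz graph:
$$\Phi(y):=\inf\{s:\varphi(y+sk)\le s\}.$$
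The function $s\mapsto\varphi(y+sk)-s$ decreases strictly from $+\infty$ to $-\infty$. Hence $\Phi$ is finite, and
$$\Phi(z-sk)<s\ \Rightarrow\ \varphi(z)<s,\qquad\Phi(z-sk)>s\ \Rightarrow\ \varphi(z)>s.\tag{17}$$
In particular, $\Phi(z-\varphi(z)k)=\varphi(z)$.

If $r\ge0$ and $y'+rk-y\in K$, then $\varphi(y+sk)\le s$ implies $\varphi(y'+(s+r)k)\le s+r$. So $\Phi(y')\le\Phi(y)+r$. It follows that $\Phi$ is $K$-nonincreasing and Lipschitz of rank $1/\rho$, and that $r\mapsto r+\Phi(y+rk)$ is nondecreasing.

Let $U$ be an open ball. Choose $z_0$ and $z_1=z_0+tk$ in $U$, with $t>0$, and put $y_i:=z_i-\varphi(z_i)k$. Then
$$y_1-y_0=t'k\ \text{ for some }t'\ge t,\qquad\Phi(y_1)-\Phi(y_0)=t-t'.$$
The continuous map $P(y):=y+\Phi(y)k$ takes $[y_0,y_1]$ into $[z_0,z_1]$. By (1) and Theorem 4.2 with $\eta=t$, there is $y\in P^{-1}(U)$ at which $y^*:=\Phi'(y)$ exists and $c:=1+y^*(k)>0$.

Put $z:=P(y)$ and $s_0:=\Phi(y)$. Then
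$$\Phi(z+h-(s_0+r)k)-(s_0+r)=y^*(h)-cr+o(\|h\|+|r|).$$
Taking $h=0$ and small $r$ of both signs in (17) gives $\varphi(z)=s_0$. For $\varepsilon>0$, taking $r=y^*(h)/c\pm\varepsilon\|h\|$ gives
$$|\varphi(z+h)-s_0-y^*(h)/c|\le\varepsilon\|h\|$$
for small $h$. Thus $\varphi$ is Fréchet differentiable at $z\in U$.

(c) $\Rightarrow$ (a). Theorem 3.3 shows that $K$ is solid. If $K^-$ failed the RNP, Lemma 2.3 would give $H\subseteq K^-\cap\mathbb B^*$ for which $\arctan\circ\,\sigma_H$ violates (c).

(a) $\Rightarrow$ (d). By Corollary 4.3, the points of Fréchet differentiability of $\xi_A$ are dense in $Y$. They are invariant under translations along $k$. Their images under the continuous retraction $y\mapsto y+\xi_A(y)k$ onto $\operatorname{bd}A$ are therefore differentiability points that are dense in $\operatorname{bd}A$. Apply Lemma 2.5.

(e) $\Rightarrow$ (a). Suppose first that $\operatorname{int}K=\emptyset$, and take $A=K$. Then $\Delta_A=d_K$ and $\operatorname{bd}A=K$. A derivative at $y\in K$ would have to be zero. For each $r>0$, separation as in Lemma 3.1 gives a unit $y^*\in K^+$ with $y^*(y)<r$. If $\|u\|=1$ and $y^*(u)<-3/4$, then $d_K(y+4ru)>2r$. So (e) fails.

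Suppose next that $k\in\operatorname{int}K$ and $K^-$ fails the RNP. Then its weak\* compact base $\{y^*\in K^-:y^*(k)=-1\}$ also fails it. Take a subset $H$ of this base as in Lemma 2.3, and put $A:=\{y:\sigma_H(y)\le0\}$. This set is nontrivial and free disposal, and $\xi_A=\sigma_H$. By Lemma 2.5, (e) fails again. $\square$

**Example 5.1.** In $Y=\ell_1$, consider the cone of the cumulative order,
$$K:=\{y:y_1+\dots+y_n\ge0\text{ for all }n\}.$$
It contains the ball of radius $1$ centered at $(1,0,0,\dots)$. The cone $K^+$ consists of the nonnegative nonincreasing sequences, so it is norm separable in $\ell_\infty$. Hence every $K$-monotone function is Fréchet differentiable on a dense set. This case lies outside the Asplund setting of [13, 15].

**Remark 3.** (i) If $Y$ is Asplund, (a) just says that $K$ is solid. Thus the interior assumption in the theorem of [13] is necessary for every closed convex cone.

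(ii) If $K$ is normal, then $Y^*=K^+-K^+$, and (a) says that $K$ is solid and $Y$ is Asplund. By Kakutani's representation theorem, the positive cone of a Banach lattice therefore satisfies (a) exactly when the space is lattice isomorphic to $C(\Omega)$ with $\Omega$ compact and scattered (see [7] for the Asplund property of $C(\Omega)$).

We turn to the problem
$$\text{(VP)}\qquad\min f(x)\quad\text{subject to }x\in S,$$
where $S$ is a nonempty subset of a normed space $X$ and $f:X\to Y$ is arbitrary. A point $\bar x\in S$ is *weakly efficient* if $(f(S)-f(\bar x))\cap(-\operatorname{int}K)=\emptyset$. We call $\operatorname{bd}(f(S)+K)$ the *weak Pareto frontier*.

**Theorem 5.2.** *Suppose that $K$ is solid, $K^-$ has the RNP, and $A:=f(S)+K\ne Y$. For every $y$ in a dense subset of $\operatorname{bd}A$, the functional $y^*:=-\Delta_A'(y)$ exists, belongs to $K^+$ and has norm one. For such $y$, every $\bar x\in S$ with $f(\bar x)\in y-K$ is weakly efficient and satisfies $y^*(y-f(\bar x))=0$. If in addition $f$ is Lipschitz around $\bar x$, then*
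$$y^*(f(x)-f(\bar x))\ge-o(\|x-\bar x\|)\qquad\text{as }x\to\bar x,\ x\in S.\tag{18}$$

**Proof.** The first assertion follows from Theorem 5.1(d), Lemma 2.5 and the monotonicity of $\Delta_A$.

Write $y=f(\bar x)+k_0$ with $k_0\in K$. If $\bar x$ were not weakly efficient, then $y$ would belong to $f(S)+\operatorname{int}K\subseteq\operatorname{int}A$. Next, $\Delta_A(y+tk_0)\le0=\Delta_A(y)$ for $t\ge-1$, so $y^*(k_0)=0$. Finally, for $x\in S$,
$$\Delta_A(y+f(x)-f(\bar x))=\Delta_A(f(x)+k_0)\le0.$$
Expanding $\Delta_A$ at $y$ gives (18). $\square$

**Remark 4.** The conditions in [17, Theorems 5.4 and 5.5] apply near every approximate weakly efficient solution, but they are fuzzy and require a strictly Lipschitz objective. Theorem 5.2 covers only a dense part of the frontier. There the condition is exact, and the multiplier is the unit normal to a tangent hyperplane of the frontier. A point $\bar x$ as in the theorem exists whenever $A$ is closed, for instance when $f(S)$ is compact.

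Theorem 5.1 also determines when shadow prices exist densely in every problem. For a further criterion $g:X\to\mathbb R$, let
$$p(y):=\inf\{g(x):x\in S,\ f(x)\in y-K\}.$$

**Corollary 5.3.** *The cone $K$ is solid and $K^-$ has the RNP if and only if, for all data $X,S,f,g$, the function $p$ is Fréchet differentiable on a dense subset of every open set on which it is finite.*

**Proof.** The function $\arctan\circ\,p$, with $\arctan(\pm\infty)=\pm\pi/2$, is real valued and $K$-nonincreasing. Theorem 5.1(b) therefore gives one direction. For the other, take $X=S=Y$, let $f$ be the identity, and let $g$ be any $K$-nonincreasing function. Then $p=g$, so statement (b) of Theorem 5.1 holds. $\square$

## 6. Conclusion

For a closed convex cone in a Banach space, the existence of Fréchet derivatives of monotone functions depends on two separate properties. The Radon–Nikodým property of the dual cone is necessary and sufficient for Lipschitz monotone functions, and it gives an exact formula for the Clarke subdifferential of the oriented distance function. A nonempty interior is exactly what must be added to reach all monotone functions, or the boundaries of all nontrivial free disposal sets.

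For Gâteaux differentiability, Theorem 3.3 shows that a nonempty interior is always necessary, and by [1] it is sufficient in separable spaces. We have not determined which solid cones suffice for Gâteaux differentiability in nonseparable spaces.
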